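\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[theorem]

\newcommand{\R}{\mathbb R}
\newcommand{\xR}{{]}{-\infty},+\infty]}
\newcommand{\del}{\partial}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ld}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\Lip}{\operatorname{Lip}}

\begin{document}

\begin{center}
{\large\sc A two-function duality formula and\\
subdifferential determination without regularity}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\medbreak\noindent
\textbf{Abstract.}
We express the Lipschitz constant of a difference $g-f$ in terms of the
subgradients of $g$ and the radial subderivative of $f$. The formula holds on
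open convex sets, for the Hadamard subdifferential in separable Banach spaces
and the Fr\'echet subdifferential in separable Hilbert spaces. The functions
are lower semicontinuous and satisfy finiteness and accessibility conditions
along lines. In these two settings, it follows that real-valued lower
semicontinuous functions with finite radial subderivatives and the same
subdifferential differ by a constant. It also follows that a continuous
function is determined by its subdifferential, among continuous functions,
as soon as its restrictions to lines are.

\section{Introduction}

Commenting on Lipschitz functions that have the same Clarke subdifferential
without differing by a constant, Rockafellar \cite{Roc82} writes
(see also \cite{Las17})
{\small
\begin{quote}
Subgradients alone cannot discriminate between the properties of these
different functions and therefore cannot be effective in determining their
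local minima.
\end{quote}
}
\noindent
For elementary subdifferentials, Penot \cite[p.~263]{Pen13} observes that one
can pass from subderivatives to subdifferentials but not back. Indeed, at a
given point the subdifferential sees only the linear minorants of the
subderivative, and there may be none. Lassonde \cite{Las16} showed that the two
objects nevertheless have the same directional upper limits. His aim was to
recover the radial subderivative, and then the function, from the whole
subdifferential mapping.

The known recovery theorems are of two kinds. Those of the first kind assume
some regularity: convexity \cite{Roc70}, primal lower regularity
\cite{Pol91,IKZ25}, essential smoothness in various senses
\cite{BM98,TZ10,Zaj12}, or upper semismoothness \cite{Las17,Las18}. Those of the
second kind concern locally Lipschitz functions and rest on theorems of
Rademacher type; see, e.g., \cite{BQ93}.

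In this paper, we show that neither regularity nor Lipschitz continuity is
needed for the Hadamard subdifferential in separable Banach spaces or for the
Fr\'echet subdifferential in separable Hilbert spaces. Let $f$ and $g$ be
real-valued lower semicontinuous functions on an open convex set $\Omega$, with
finite radial subderivatives $f^r$ and $g^r$. We prove that
$$
\Lip(g-f)=\sup\,\{\la x^*,u\ra-f^r(x;u):
x\in\Omega,\ x^*\in\del g(x),\ \|u\|\le1\}.
$$
In particular, $\del g=\del f$ forces $g-f$ to be constant. Within this class,
the subdifferential mapping and the subderivative therefore determine each other.

Theorem \ref{main} gives the formula in two more general situations. Under a
mild accessibility condition on $f$ and $g$, satisfied by all continuous
functions, it is enough that on a generic line the radial subderivative of $f$
along the line be $-\infty$ at only countably many points. And if both the lower
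and the upper radial subderivatives of $f$ are finite, then $g$ may be any proper
lower semicontinuous function. We then characterize the accessible functions
that are subdifferentially determined on every closed affine subspace: it
suffices to test them on lines (Theorem \ref{lines}). Examples show that the
countable sets cannot be replaced by null sets, nor generic lines by almost all
lines, nor the open domain by an arbitrary convex one.

Unlike several theorems of the first kind, ours cannot hold for all
subdifferentials. Determination already fails for Lipschitz functions with the
Clarke subdifferential \cite{Roc82} or the proximal one \cite{Ben98}.

The proof applies Baire's theorem to the set of points near which $g-f$ is not
Lipschitz, as in the theory of the Denjoy integral \cite{Sak37}. The main
difficulty is that the assumptions concern single rays, while subgradients
involve whole neighbourhoods. Generic lines were used by Zaj\'{\i}\v{c}ek
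\cite[Proposition 7.5]{Zaj12} to prove Clarke determination, in Asplund spaces,
of locally Lipschitz functions that are essentially smooth on such lines. We also
borrow the device of obtaining subgradients from differentiable minorants; see
\cite[Proposition 4.1]{Zaj13}.

\section{Subderivatives}

Throughout, $X\ne\{0\}$ is a real Banach space with dual $X^*$ and closed unit
ball $B_X$, and $\Omega\subset X$ is nonempty, open and convex. Open balls are
denoted by $B(x,r)$, and lsc means lower semicontinuous. For $f:\Omega\to\xR$,
$x\in\dom f$ and $u\in X$, the \textit{radial} and \textit{directional
subderivatives} are
$$
f^r(x;u):=\liminf_{t\searrow0}\frac{f(x+tu)-f(x)}{t},\qquad
f^d(x;u):=\liminf_{t\searrow0,\ u'\to u}\frac{f(x+tu')-f(x)}{t}.
$$
The \textit{upper radial subderivative} $f^r_+$ is defined like $f^r$, with an
upper limit. For Lipschitz $h$ we also use the Clarke subderivative
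$$h^0(x;u):=\limsup_{t\searrow0,\ y\to x}\frac{h(y+tu)-h(y)}{t}.$$

We parametrize lines by pairs $(a,v)\in X\times X$. A property holds for a
\textit{generic line} if it holds for a residual set of pairs. For real-valued
$f$, put
$$
E_f(a,v):=\{t\in\R: a+tv\in\Omega,\
\min\{f^r(a+tv;v),f^r(a+tv;-v)\}=-\infty\}.
$$

Following \cite{Las16}, $f$ is \textit{radially accessible} at $x$ from $u$ if
$f(x)=\liminf_{t\searrow0}f(x+tu)$. We need a slightly stronger property. We call
$f$ \textit{firmly accessible} on $\Omega$ if it is real-valued and lsc and if,
for all $x\in\Omega$, $u\in X$ and $\eps>0$, there is a nonempty open interval
$I\subset{]}0,\eps{[}$ such that
$$x+tu\in\Omega\quad\text{and}\quad f(x+tu)\le f(x)+\eps
\qquad\text{for all }t\in I.$$
This property is preserved by adding a continuous function and by restricting to
an open convex subset or to a closed affine subspace. Every real-valued lsc
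function that is continuous on segments has it. Here is another source of examples.

\begin{proposition}[Functions with finite radial subderivative]\label{finite}
If $f:\Omega\to\R$ is lsc and $f^r$ is finite on $\Omega\times X$, then $f$ is
firmly accessible.
\end{proposition}

\begin{proof}
Since $f^r<+\infty$, the function $f$ is radially accessible at every point from
every direction. Fix $x$, $u$ and $\eps>0$, with $x+\eps u\in\Omega$ as we may
assume. Put $J:={]}0,\eps{[}$, $\varphi(t):=f(x+tu)$ and $c:=f(x)+\eps$. The set
$S:=\{t\in J:\varphi(t)<c\}$ is nonempty. Let $F$ be its closure in $J$. The sets
$$F_n:=\{t\in F:\varphi(s)\ge\varphi(t)-n|s-t|
\text{ for all }s\in J\text{ with }|s-t|<1/n\}$$
are closed in $F$ by lower semicontinuity, and they cover $F$ because
$f^r>-\infty$. By Baire's theorem, there are $n$ and an open interval
$I\subset J$ of length less than $1/n$ such that
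$\emptyset\ne F\cap I\subset F_n$. Then $\varphi$ is Lipschitz on $F\cap I$.
Shrinking $I$ around a point of $S$, we get $\varphi<c$ on $F\cap I\neq\emptyset$.

If $I\not\subset F$, some component of $I\setminus F$ has an endpoint
$t\in F\cap I$. On this component $\varphi\ge c>\varphi(t)$, contrary to radial
accessibility. Hence $\varphi<c$ on $I$.
\end{proof}

\begin{lemma}[Extension from dense sets]\label{dense}
Let $f,g$ be firmly accessible on $\Omega$ and let $\ld\ge0$.

{\rm(a)} For $x\in\Omega$ and $\eps>0$, the set
$\{y\in\Omega\cap B(x,\eps):f(y)\le f(x)+\eps\}$ has nonempty interior.

{\rm(b)} Let $C\subset\Omega$ be an open set or a segment. If $g-f$ is
$\ld$-Lipschitz on a dense subset of $C$, it is $\ld$-Lipschitz on $C$.
\end{lemma}

\begin{proof}
(a) We may assume $B(x,\eps)\subset\Omega$. The closed sets
$\{u\in B_X:f(x+tu)\le f(x)+\eps\}$, with $t\in{]}0,\eps{[}$ rational, cover
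$B_X$. So one of them has nonempty interior.

(b) Let $C_0$ be the dense subset and let $\bar h$ be a $\ld$-Lipschitz function
on $X$ equal to $g-f$ on $C_0$. The value of a firmly accessible function at a
point of $C$ is its lower limit along $C_0$. This follows from (a) if $C$ is
open, and from the definition if $C$ is a segment. Since $g$ and $f+\bar h$ are
firmly accessible and agree on $C_0$, they agree on $C$.
\end{proof}

Given $f:\Omega\to\R$ and an integer $n\ge1$, let $O_n$ be the \textit{interior}
of the set of pairs $(z,v)\in\Omega\times X$ such that
\begin{equation}\label{fall}
z+tv\in\Omega\ \text{ and }\ f(z+tv)<f(z)-n|t|
\quad\text{for some $t$ with }0<|t|<1/n.
\end{equation}
The set $O_n$ is invariant under $v\mapsto-v$, and
\begin{equation}\label{On}
(z,v)\in\textstyle\bigcap_nO_n\ \Longrightarrow\
\min\{f^r(z;v),f^r(z;-v)\}=-\infty.
\end{equation}

\begin{lemma}[Cone estimate]\label{cone}
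Let $f$ be firmly accessible on $\Omega$, let $K\subset\Omega$, and let
$B=B(u,\eps)$ with $0<\eps<\|u\|$. Assume that $K\times B$ does not meet $O_n$.
Let $U$ be an open ball with $\overline U\subset\Omega$ and diameter less than
$(\|u\|-\eps)/n$. Then, with $M=n$,
\begin{equation}\label{L}
f(z+tv)\ge f(z)-M|t|\quad\text{whenever }
z\in K\cap U,\ v\in B,\ t\in\R,\ z+tv\in\overline U.
\end{equation}
\end{lemma}

\begin{proof}
Suppose \eqref{L} fails for some $z,v,t$. Then $0<|t|<1/n$, and there is $\eta>0$
with $f(z+tv)+2\eta<f(z)-n|t|$. By Lemma \ref{dense}\,(a), there is $v'\in B$ such
that $f\le f(z+tv)+\eta$ near $z+tv'$. Also $f>f(z)-\eta$ near $z$. So
\eqref{fall} holds for all pairs near $(z,v')$. Thus $(z,v')\in O_n$, a
contradiction.
\end{proof}

\section{Subdifferentials}

The \textit{Hadamard} and \textit{Fr\'echet subdifferentials} of $f$ at
$x\in\dom f$ are
\begin{align*}
\del_Hf(x)&:=\{x^*\in X^*:\la x^*,u\ra\le f^d(x;u)\text{ for all }u\in X\},\\
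\del_Ff(x)&:=\Big\{x^*\in X^*:\liminf_{w\to0}
\frac{f(x+w)-f(x)-\la x^*,w\ra}{\|w\|}\ge0\Big\}.
\end{align*}
Both are empty outside $\dom f$, and they coincide in finite dimension.
\textit{From now on, we work in one of the following two settings:}

\smallbreak
(H) $X$ is a separable Banach space and $\del=\del_H$;

(F) $X$ is a separable Hilbert space and $\del=\del_F$.

\smallbreak\noindent
``Differentiable'' means Hadamard differentiable in (H) and Fr\'echet
differentiable in (F). Thus the difference quotients converge uniformly on
compact, respectively bounded, sets of directions. Two properties are clear from
the definitions:

\smallbreak
(P1) if $x^*\in\del f(x)$, then $\la x^*,u\ra\le f^d(x;u)\le f^r(x;u)$ for all $u$;

(P2) if $p\le f$ near $x$ and $p(x)=f(x)$, then $\del p(x)\subset\del f(x)$; in
particular, $p'(x)\in\del f(x)$ if $p$ is differentiable at $x$.

\smallbreak
We use two known theorems. The first is the part of the duality formula of
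\cite{Las16} due to Jules and Lassonde \cite[Theorem 2.1]{JL14}, combined with
the radial mean value inequality; see \cite[Theorem 2 and Lemma 6]{Las16}. It is
stated there for functions on $X$. The version below follows by setting the
function equal to $+\infty$ outside a closed neighbourhood of the point or
segment concerned.

\begin{theorem}[From subgradients to increments]\label{JL}
Let $G:\Omega\to\xR$ be lsc and let $v\in X$. For each $x\in\dom G$ there are
$x_n\to x$ and $x_n^*\in\del G(x_n)$ with $G^r(x;v)\le\liminf_n\la x_n^*,v\ra$.
Consequently, if $c\in\R$ and $\la x^*,v\ra\le c$ for all $x\in\Omega$ and
$x^*\in\del G(x)$, then $G(y+tv)\le G(y)+ct$ whenever $t\ge0$ and
$y,y+tv\in\Omega$.
\end{theorem}

\begin{theorem}[Common points of differentiability]\label{common}
Let $\theta$ and $k$ be real Lipschitz functions of $(y,s)$ on an open set
$W\subset X\times\R$. Assume that $k(y_1,s_1)<k(y_1,s_2)$ for some segment
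$\{y_1\}\times[s_1,s_2]\subset W$ with $s_1<s_2$. Then there is a point of $W$
at which $\theta$ and $k$ are differentiable and the partial derivative $k_s$
is positive.
\end{theorem}

Indeed, a Lipschitz function on an open subset of a separable Banach space is
G\^ateaux, hence Hadamard, differentiable outside a Gaussian null set
\cite{Phe78}. By Fubini's theorem, there are points $y$ arbitrarily close to
$y_1$ such that both functions are Hadamard differentiable at almost every point
of $\{y\}\times[s_1,s_2]$. Integrating $k_s$ on such a segment settles (H).

For (F), apply in addition the following theorem of Lindenstrauss, Preiss and
Ti\v{s}er \cite[Chapters 13 and 16]{LPT12} to $\Phi=(\theta,k)$. Let $\Phi$ be a
Lipschitz map from an open subset of a separable Hilbert space into $\R^2$, let
$e$ be a vector and let $\ell$ be a linear form on $\R^2$. If
$\ell(\Phi'(w)e)>0$ at some point $w$ of G\^ateaux differentiability, then the
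same holds at some point of Fr\'echet differentiability.

\smallbreak
The estimate \eqref{L} yields a minorant of $f$ which is monotone with respect to
a cone, up to a linear term, but need not be Lipschitz. In the setting (H), such
functions are studied in \cite{BBL04}. To treat both settings at once, we pass to
a Lipschitz parametrization of the graph.

\begin{lemma}[Differentiable minorant]\label{minorant}
Let $U$ be an open ball with $\overline U\subset\Omega$. Let $f:\Omega\to\R$ be
bounded below on $U$ and satisfy \eqref{L} for some $K$, some $M>0$ and some
$B=B(u,\eps)$ with $u\ne0$. Let $h$ be Lipschitz on $U$ and let $c\in\R$. Assume
that $h(y_1+t_1u)-h(y_1)>ct_1$ for some $t_1>0$ with $y_1,y_1+t_1u\in U$. Then
there are a function $p:U\to\R$ and a point $x\in U$ such that
$$p\le f\text{ on }U,\qquad p=f\text{ on }K\cap U,$$
$p$ and $h$ are differentiable at $x$, and $\la h'(x),u\ra>c$.
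\end{lemma}

\begin{proof}
Take $u^*\in X^*$ with $\la u^*,u\ra=1$. Replacing $h$ by $h-cu^*$, we may assume
$c=0$. Decreasing $\eps$, we may assume $u^*\ge1/2$ on $B$. For $y\in X$, put
$$p(y):=\inf\{f(y-tv)+Mt:t\ge0,\ v\in B,\ y-tv\in U\}\in\xR.$$
Then $p\le f$ on $U$, and $p=f$ on $K\cap U$ by \eqref{L}. Since $B$ is convex,
$p(y+tv)\le p(y)+Mt$ for $t\ge0$ and $v\in B$. Hence $\psi:=2(M+1)u^*-p$, which
is finite on $U$, satisfies
\begin{equation}\label{mono}
\psi(y+tv)\ge\psi(y)+t\qquad(y\in X,\ t\ge0,\ v\in B).
\end{equation}

Define $\theta(y,s):=\sup\{t\in\R:\psi(y+tu)\le s\}$. This function is
nondecreasing in $s$, and $\theta(y+tu,s)=\theta(y,s)-t$. By \eqref{mono}, we have
$\theta(y,\psi(y))=0$ for $y\in U$, and
\begin{equation}\label{sign}
\theta(y,s)>0\Rightarrow\psi(y)\le s,\qquad
\theta(y,s)<0\Rightarrow\psi(y)>s.
\end{equation}
Let $\tau>\theta(y,s)$ and $t>m:=\max\{\|y'-y\|/\eps,|s'-s|\}$. Applying
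\eqref{mono} with $v=u+(y'-y)/t$ gives
$\psi(y'+(\tau+t)u)\ge\psi(y+\tau u)+t>s'$. Therefore
$\theta(y',s')\le\theta(y,s)+m$. So $\theta$ is finite and Lipschitz on
$X\times\R$.

The function $k(y,s):=h(y+\theta(y,s)u)$ is Lipschitz on the open set
$W:=\{(y,s):y+\theta(y,s)u\in U\}$. As $s$ increases from $s_1:=\psi(y_1)$ to
$s_2:=\psi(y_1+t_1u)$, the value $\theta(y_1,s)$ goes monotonically from $0$ to
$t_1$. So Theorem \ref{common} provides $(x,s_0)\in W$ at which $\theta$ and $k$
are differentiable and $k_s>0$. Translations along $(u,0)$ leave $W$ and $k$
invariant and change $\theta$ by a constant. We may thus assume
$\theta(x,s_0)=0$, so that $x\in U$. Since $h$ is Lipschitz and $k_s\neq0$, we
have $\theta_s\ne0$, hence $\theta_s>0$, at $(x,s_0)$.

Put $\xi:=-\theta_y/\theta_s\in X^*$, the partial derivatives being taken at
$(x,s_0)$. For $\eta>0$,
$$\theta\big(x+tw,\ s_0+t\la\xi,w\ra\pm t\eta\big)=\pm t\eta\theta_s+o(t)
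\qquad(t\searrow0),$$
uniformly for $w$ in a compact set in (H), and in a bounded set in (F). By
\eqref{sign}, $|\psi(x+tw)-s_0-t\la\xi,w\ra|\le t\eta$ for all these $w$ and all
small $t>0$. Taking $w=0$ shows that $\psi(x)=s_0$. Thus $\psi$ and $p$ are
differentiable at $x$ and $\psi'(x)=\xi$. By \eqref{mono}, $\la\xi,u\ra\ge1$.

Finally, $h(y)=k(y,\psi(y))$ on $U$, and $k$ is constant along $(u,0)$. By the
chain rule, $h$ is differentiable at $x$ and $\la h'(x),u\ra=k_s\la\xi,u\ra>0$.
\end{proof}

\section{Two-function duality formula}

For $h:\Omega\to\xR$, let $\Lip(h)$ be the least $\ld\ge0$ such that $h$ is finite
and $\ld$-Lipschitz on $\Omega$, and put $\Lip(h):=+\infty$ if there is none.

\begin{theorem}[Two-function duality formula]\label{main}
In the setting {\rm(H)} or {\rm(F)}, let $f:\Omega\to\R$ and $g:\Omega\to\xR$ be
lsc, with $\dom g\ne\emptyset$. Assume one of the following:

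\smallbreak
{\rm(A)} $f$ and $g$ are firmly accessible, and $E_f(a,v)$ is countable for a
generic line $(a,v)$;

{\rm(B)} $f^r$ and $f^r_+$ are finite on $\Omega\times X$.

\smallbreak\noindent
Then
\begin{equation}\label{formula}
\Lip(g-f)=\sup\,\{\la x^*,u\ra-f^r(x;u):
x\in\Omega,\ x^*\in\del g(x),\ u\in B_X\}.
\end{equation}
\end{theorem}

By Proposition \ref{finite}, (A) holds if $f$ and $g$ are real-valued and lsc with
finite radial subderivatives. This is the case stated in the introduction.

Write $h:=g-f$. The supremum in \eqref{formula} is nonnegative, since $\del g$ has
nonempty graph by Theorem \ref{JL} and we may take $u=0$. If $h$ is
$\ld$-Lipschitz, then (P1) gives
\begin{equation}\label{I}
\la x^*,u\ra\le f^r(x;u)+\ld\|u\|
\qquad(x\in\Omega,\ x^*\in\del g(x),\ u\in X).
\end{equation}
It remains to show that, for a fixed real $\ld\ge0$, \eqref{I} implies that $h$ is
$\ld$-Lipschitz. We need two preliminary results.

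Assume (A). Let $D$ be the set of points of $\Omega$ where both $f$ and $g$ are
continuous. It is residual in $\Omega$, because these functions are real-valued
and lsc. Call a triple $(y,v,s)$, with $s>0$, \textit{steep} if
$$y\in D,\qquad y+sv\in D,\qquad |h(y+sv)-h(y)|>\ld s\|v\|.$$
Let $Z$ be the set of pairs $(z,v)\in\Omega\times(X\setminus\{0\})$ such that
$(z,v,0)$ is a limit of steep triples. Like the sets $O_n$ associated with $f$,
the set $Z$ is invariant under $v\mapsto-v$.

\begin{lemma}[Localization]\label{local}
If {\rm(A)} holds and $Z\ne\emptyset$, then $Z\cap O_n$ is not dense in $Z$ for
some $n$.
\end{lemma}

\begin{proof}
Suppose that $Z\cap O_n$ is dense in $Z$ for every $n$. For a line $(a,v)$, let
$T(a,v)$ be the set of those $t$ with $a+tv\in\Omega$ near which
$s\mapsto h(a+sv)$ is not $\ld\|v\|$-Lipschitz. This set is closed in an open
interval, hence locally compact. It has no isolated point, by Lemma
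\ref{dense}\,(b) applied on each side of such a point.

For an open interval $I$ with rational endpoints, put
\begin{align*}
A_I&:=\{(a,v):(a+tv,v)\in Z\text{ for some }t\in I\},\\
A_{I,n}&:=\operatorname{int}\,
\{(a,v):(a+tv,v)\in O_n\text{ for some }t\in I\cap T(a,v)\}.
\end{align*}
We claim that
\begin{equation}\label{AI}
A_I\subset\overline{A_{I,n}}.
\end{equation}
Let $(a+t_0v,v)\in Z$ with $t_0\in I$. Choose $(z,v')\in Z\cap O_n$ close to this
pair. Then choose a steep triple $(y,w,s)$ so close to $(z,v',0)$ that
$[t_0,t_0+s]\subset I$ and $(y+\tau w,w)\in O_n$ for $0\le\tau\le s$. Put
$b:=y-t_0w$. Since $O_n$ is open and $h$ is continuous at $y$ and $y+sw$, every
$(b',w')$ near $(b,w)$ satisfies $(b'+tw',w')\in O_n$ for all $t\in[t_0,t_0+s]$,
and also
$$|h(b'+(t_0+s)w')-h(b'+t_0w')|>\ld s\|w'\|.$$
This inequality forces $T(b',w')$ to meet $[t_0,t_0+s]$. Hence
$(b,w)\in A_{I,n}$. As $(b,w)$ can be taken arbitrarily close to $(a,v)$, the
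claim follows.

By \eqref{AI}, each set $A_I\setminus A_{I,n}$ lies in the boundary of an open
set, so it is nowhere dense. Since $Z\ne\emptyset$, \eqref{AI} also shows that
some open set $A_{I_0,1}$ is nonempty. For fixed $t$, the map $(a,v)\mapsto a+tv$
is continuous and open, so the preimage of $\Omega\setminus D$ is meagre. We can
therefore choose $(a,v)\in A_{I_0,1}$ such that:

\smallbreak
- $(a,v)$ belongs to none of the sets $A_I\setminus A_{I,n}$;

- $a+tv\in D$ for every rational $t$ with $a+tv\in\Omega$;

- $E_f(a,v)$ is countable.

\smallbreak\noindent
The set $T:=T(a,v)$ is nonempty, so $v\ne0$. Let $t\in T$. By Lemma
\ref{dense}\,(b), the Lipschitz inequality fails at pairs of rational parameters
arbitrarily close to $t$, so $(a+tv,v)\in Z$. Thus, if $I$ meets $T$, then
$(a,v)\in A_I$, and hence $(a,v)\in A_{I,n}$ for all $n$. It follows that each
relatively open set $\{t\in T:(a+tv,v)\in O_n\}$ is dense in $T$. Since $T$ is
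nonempty, locally compact and without isolated points, the intersection of these
sets is uncountable. By \eqref{On}, it is contained in $E_f(a,v)$, a contradiction.
\end{proof}

\begin{proposition}[Case of a Lipschitz difference]\label{lipcase}
If {\rm(A)} and \eqref{I} hold and $h$ is Lipschitz on $\Omega$, then $h$ is
$\ld$-Lipschitz on $\Omega$.
\end{proposition}

\begin{proof}
We use the following consequence of absolute continuity on segments: for $s>0$
and $c\in\R$,
\begin{equation}\label{leb}
h(y+sv)-h(y)>cs\ \Longrightarrow\
h^0(z;v)>c\ \text{ for some }z\in{]}y,y+sv{[}.
\end{equation}
Suppose that $h$ is not $\ld$-Lipschitz. By \eqref{leb}, the set
$S:=\{(z,v)\in\Omega\times X:h^0(z;v)>\ld\|v\|\}$ is nonempty. Since $h$ is
continuous and $D$ is dense, $S\subset Z$. By Lemma \ref{local}, for some $n$ the
open set $N:=(\Omega\times X)\setminus\overline{Z\cap O_n}$ meets $Z$. It
therefore contains $[y,y+sv]\times\{v\}$ for some steep triple $(y,v,s)$. As $N$
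is invariant under $v\mapsto-v$, \eqref{leb} shows that $N$ contains a pair
$(z_1,u)\in S$.

Choose $c$ with $\ld\|u\|<c<h^0(z_1;u)$. Choose balls $U_0$ centred at $z_1$ and
$B=B(u,\eps)$, with $\eps<\|u\|$, such that $U_0\times B\subset N$. Put
$$K:=\{z\in U_0:h^0(z;u)>c\}.$$
The functions $h^0(z;\cdot)$ have a common Lipschitz constant. After decreasing
$\eps$, we thus have $K\times B\subset S\cap N$, so $K\times B$ does not meet
$O_n$. Lemma \ref{cone} gives \eqref{L} on a small ball $U\subset U_0$ centred at
$z_1$, on which we may assume $f$ bounded below. Since $h^0(z_1;u)>c$, Lemma
\ref{minorant} applies. Let $p$ and $x$ be as in its conclusion.

As $\la h'(x),u\ra>c$, we have $x\in K$. So $p+h\le g$ on $U$, with equality at
$x$, and (P2) gives
$$x^*:=p'(x)+h'(x)\in\del g(x).$$
Moreover, $h(x+tu)-h(x)>ct$ for small $t>0$. By \eqref{leb}, there are
$t_j\searrow0$ with $x+t_ju\in K\cap U$. Since $f=p$ at $x$ and at these points,
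$f^r(x;u)\le\la p'(x),u\ra$. Therefore
$$\la x^*,u\ra-f^r(x;u)\ge\la h'(x),u\ra>\ld\|u\|,$$
which contradicts \eqref{I}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Assume \eqref{I}. Let $K$ now be the set of points of $\Omega$ having no
neighbourhood on which $h$ is either finite and Lipschitz or identically
$+\infty$. It is closed in $\Omega$.

Under (B), $f$ is firmly accessible and all the sets $E_f(a,v)$ are empty. So in
both cases, (A) holds on every ball where $h$ is Lipschitz, and $h$ is
$\ld$-Lipschitz there by Proposition \ref{lipcase}. Consequently,
\begin{equation}\label{off}
\text{on each convex subset of $\Omega\setminus K$, either $h$ is $\ld$-Lipschitz
or $h\equiv+\infty$.}
\end{equation}
Since $\dom g\ne\emptyset$, it suffices to prove that $K$ is empty. Suppose it is not.

\medbreak
\textit{First step.}
We find a ball $U$ centred at a point $z_0\in K$, with $\overline U\subset\Omega$,
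a ball $B=B(u,\eps)$ with $\eps<\|u\|$, and $M>0$, such that \eqref{L} holds,
$f|_{K\cap U}$ is continuous, and, in case (B),
\begin{equation}\label{up}
f^r(z;\pm v)\le M\qquad(z\in K\cap U,\ v\in B).
\end{equation}

Put $Z':=K\times(X\setminus\{0\})$. We first check that $Z'=Z$ in case (A). By
\eqref{off}, $Z\subset Z'$. Conversely, let $z\in\Omega$ and $v\ne0$ with
$(z,v)\notin Z$. There is $\rho>0$ such that no triple $(y,w,s)$ with
$\|y-z\|<\rho$, $\|w-v\|<\rho$ and $s<\rho$ is steep. Given distinct
$y_1,y_2\in D$ close enough to $z$, put $s:=2\|y_1-y_2\|/\rho$ and choose
$y_3\in D\cap B(y_1+sv,\|y_1-y_2\|)$. The vectors $w_i:=(y_3-y_i)/s$, $i=1,2$, lie
in $B(v,\rho)$, so the triples $(y_i,w_i,s)$ are not steep. Hence
$$|h(y_1)-h(y_2)|\le2\ld s(\|v\|+\rho)
=\frac{4\ld(\|v\|+\rho)}{\rho}\,\|y_1-y_2\|.$$
By Lemma \ref{dense}\,(b), $h$ is Lipschitz near $z$, that is, $z\notin K$.

It follows that $Z'\cap O_n$ is not dense in $Z'$ for some $n$. In case (A), this
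is Lemma \ref{local}. In case (B), it holds because $Z'$ is a nonempty Baire space
and $\bigcap_nO_n=\emptyset$ by \eqref{On}. Lemma \ref{cone}, applied to a
relatively open part of $K$, now gives $U$, $B$ and $M$ satisfying \eqref{L}.

Let $z_j\to z$ in $K\cap U$. For fixed small $t>0$ and large $j$, we can write
$z+tu=z_j+tv_j$ with $v_j\in B$. So \eqref{L} gives
$f(z+tu)\ge\limsup_jf(z_j)-Mt$. By radial accessibility,
$f(z)\ge\limsup_jf(z_j)$. Since $f$ is lsc, $f|_{K\cap U}$ is continuous.

In case (B), consider for each integer $m\geq1$ the set of pairs
$(z,v)\in(K\cap U)\times B$ such that $f(z+tv)\le f(z)+m|t|$ whenever $|t|<1/m$ and
$z+tv\in\Omega$. These sets cover $(K\cap U)\times B$ because $f^r_+<+\infty$.
They are relatively closed because $f$ is lsc and $f|_{K\cap U}$ is continuous.
By Baire's theorem, one of them has nonempty relative interior. Replacing $U$ and
$B$ by suitable smaller balls, the first again centred in $K$, and increasing $M$,
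we obtain \eqref{up}.

\medbreak
\textit{Second step.}
We show that $h$ is lsc on $U$. First, for $y,z\in U$,
\begin{equation}\label{end}
[y,z{[}\,\cap K=\emptyset\ \Longrightarrow\ h(z)\le h(y)+\ld\|y-z\|.
\end{equation}
Indeed, if $y\neq z$ and $h(y)$ is finite, \eqref{off} gives
$g\le f+h(y)+\ld\|y-z\|$ on $[y,z{[}$. This inequality passes to $z$, since $g$ is
lsc and $f$ is radially accessible.

By \eqref{off}, $h$ is lsc at the points of $U\setminus K$. Let $x\in K\cap U$.
For $y\in U$, let $z(y)$ be the point of $K\cap[y,x]$ nearest to $y$. Then
$h(y)\ge h(z(y))-\ld\|y-x\|$ by \eqref{end}, and $z(y)\to x$ as $y\to x$. By the
first step, $h|_{K\cap U}$ is lsc. Hence $h$ is lsc at $x$.

\medbreak
\textit{Third step.}
Fix $v\in B\cup(-B)$. We modify $g$ outside $K$ so as to bound all its
subgradients in the direction $v$. For $y\in U$, put
$$q(y):=\min\{f(y-tv)+Mt:t\ge0,\ y-tv\in\overline U\}.$$
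Since $f$ is lsc, $\overline U$ is closed and the admissible values of $t$ are
uniformly bounded, the minimum is attained and $q$ is lsc. Clearly $q\le f$, and
\begin{equation}\label{q1}
q(y+sv)\le q(y)+Ms\qquad(s\ge0,\ y,\,y+sv\in U).
\end{equation}
From \eqref{L} and the inequality $|s-t|\le s+t$ we get
\begin{equation}\label{q2}
q(z+sv)\ge f(z)-Ms\qquad(s\ge0,\ z\in K\cap U,\ z+sv\in U).
\end{equation}
In particular, $q=f$ on $K\cap U$. By the second step, $G:=h+q$ is lsc on $U$. It
satisfies $G\le g$ on $U$ and $G=g$ on $K\cap U$. We claim that
\begin{equation}\label{claim}
\la x^*,v\ra\le M+\ld\|v\|\qquad(x\in U,\ x^*\in\del G(x)).
\end{equation}

Let $x^*\in\del G(x)$, so that $h(x)$ is finite. If $h$ is $\ld$-Lipschitz on
$[x,x+\delta v]$ for some $\delta>0$, then $G^r(x;v)\le M+\ld\|v\|$ by \eqref{q1},
and (P1) gives the claim.

Otherwise $x\in K$, by \eqref{off}. Then $x^*\in\del g(x)$ by (P2), so in view of
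\eqref{I} it suffices to check that $f^r(x;v)\le M$. In case (B), this is
\eqref{up}. In case (A), every segment ${]}x,x+\delta v]\subset U$ meets $K$, for
otherwise $h$ would be $\ld$-Lipschitz on $[x,x+\delta v]$ by \eqref{off} and
Lemma \ref{dense}\,(b). So there are $t_j\searrow0$ with $x+t_jv\in K\cap U$.
Applying \eqref{L} at these points gives $f(x)\ge f(x+t_jv)-Mt_j$. Hence
$f^r(x;v)\le M$, and \eqref{claim} is proved.

\medbreak
\textit{Fourth step.}
Put $L:=2M+\ld(\|u\|+\eps)$. Let $z\in K\cap U$, $s\ge0$ and $z+sv\in U$. Theorem
\ref{JL}, applied to $G$ on $U$, together with \eqref{claim} and \eqref{q2}, gives
$$h(z+sv)=G(z+sv)-q(z+sv)\le g(z)+(M+\ld\|v\|)s-f(z)+Ms\le h(z)+Ls.$$
On an arbitrary segment $[y,y+tv]\subset U$, use \eqref{end} up to the first point
of $K$ and the last estimate from there on. If the segment misses $K$, use
\eqref{end} alone. We obtain
$$h(y+tv)\le h(y)+Lt\qquad(v\in B\cup(-B),\ t\ge0,\ y,\,y+tv\in U).$$

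Now let $y\ne y'$ be close to $z_0$. Put $t:=2\|y'-y\|/\eps$ and
$v:=u+(y'-y)/t\in B$. Then $y+tv\in U$ and $y'=(y+tv)-tu$, so
$$h(y')\le h(y)+(4L/\eps)\|y'-y\|.$$
Near $z_0$, the function $h$ is therefore either finite and Lipschitz or
identically $+\infty$. This contradicts $z_0\in K$.
\end{proof}

\begin{remark}
(a) For $f=0$, formula \eqref{formula} is the usual subgradient criterion for
Lipschitz continuity. The general case is not obtained by applying that criterion
to $g-f$. This difference is not known to be lsc, and its subgradients need not
come from subgradients of $g$.

\smallbreak
(b) The assumptions pass to open convex subsets. So \eqref{formula} holds on each
ball and on each of the drops of \cite{Las16} contained in $\Omega$. Shrinking
these sets gives pointwise and directional versions of the formula.
\end{remark}

\section{Subdifferentially determined functions}

We first apply the formula to enlarged inclusions of subdifferentials, in the
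sense of Thibault and Zagrodny \cite{TZ05}.

\begin{theorem}[Determination without regularity]\label{det}
Consider the setting {\rm(H)} or {\rm(F)}.

{\rm(a)} Let $f,g$ satisfy the assumptions of Theorem \ref{main}, and let
$\ld\ge0$ be real. If $\del g(x)\subset\del f(x)+\ld B_{X^*}$ for all
$x\in\Omega$, then $g-f$ is finite and $\ld$-Lipschitz on $\Omega$. In
particular, $\del g\subset\del f$ implies that $g-f$ is constant.

{\rm(b)} If $f,g:\Omega\to\R$ are lsc with finite radial subderivatives, then
$$\del g=\del f\iff g^r=f^r\iff g^d=f^d\iff g-f\text{ is constant.}$$
\end{theorem}

\begin{proof}
By (P1), the inclusion in (a) implies \eqref{I}, so Theorem \ref{main} gives (a).
In (b), assumption (A) holds by Proposition \ref{finite}. By (P1), each of the
first three conditions implies \eqref{I} with $\ld=0$, hence the fourth
condition. The converse implications are clear.
\end{proof}

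Call a firmly accessible function \textit{determined} if every firmly accessible
function on the same set with the same subdifferential differs from it by a
constant. Below, the subdifferential of a restriction to a closed affine subspace
is computed in that subspace.

\begin{theorem}[Determination can be tested on lines]\label{lines}
In the setting {\rm(H)} or {\rm(F)}, let $f$ be firmly accessible on $\Omega$.
Let $Y$ range over the closed affine subspaces of positive dimension that meet
$\Omega$, including $X$ itself. The following are equivalent:

\smallbreak
{\rm(i)} $E_f(a,v)$ is countable for every line $(a,v)$;

{\rm(ii)} for every $Y$, formula \eqref{formula} holds on $\Omega\cap Y$ for the
restriction of $f$ and every firmly accessible $g$ on $\Omega\cap Y$;

{\rm(iii)} for every $Y$, the restriction of $f$ to $\Omega\cap Y$ is determined;

{\rm(iv)} the restriction of $f$ to $\Omega\cap Y$ is determined whenever $Y$ is
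a line.

\smallbreak\noindent
If $f$ is continuous, the equivalence remains true when only continuous functions
are compared with $f$ in {\rm(ii)}, {\rm(iii)} and {\rm(iv)}.
\end{theorem}

\begin{proof}
Theorem \ref{main}, applied in $Y$, gives (i)$\Rightarrow$(ii). Property (P1)
gives (ii)$\Rightarrow$(iii), and (iii)$\Rightarrow$(iv) is trivial.

For (iv)$\Rightarrow$(i), we add a singular function, as in Hahn's classical
example \cite{Hah05}. Suppose that $E_f(a,v)$ is uncountable, so that $v\neq0$,
and put $\varphi(t):=f(a+tv)$. Changing $v$ into $-v$ if necessary, we may assume
that
$$\{t:\varphi^r(t;1)=-\infty\}
=\bigcap_{n\ge1}\,\bigcup_s\,
\{t:s-1/n<t<s,\ \varphi(t)>\varphi(s)+n(s-t)\}$$
is uncountable. Here $s$ and $t$ range over the open interval where $\varphi$ is
defined. This set is a $G_\delta$ because $\varphi$ is lsc, so it contains a
Cantor set $P$. Let $\mu$ be a non-atomic probability measure on $P$, and put
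$\gamma(t):=\varphi(t)-\mu({]}{-\infty},t])$. The function $\gamma$ is firmly
accessible, and it is continuous if $f$ is.

Outside $P$, the difference $\gamma-\varphi$ is locally constant. On $P$ we have
$\gamma^r(t;1)\le\varphi^r(t;1)=-\infty$, so both subdifferentials are empty. Thus
$\del\gamma=\del\varphi$, although $\gamma-\varphi$ is not constant.
\end{proof}

\noindent\textit{Examples.}
We end by testing the assumptions of Theorem \ref{main}. Below, $C\subset[1/4,1/2]$
is a compact nowhere dense set of positive Lebesgue measure, and
$\sigma(t):=\operatorname{meas}(C\cap{]}{-\infty},t])$. We also fix a
nonincreasing $C^\infty$ function $b:[0,+\infty{[}\to[0,1]$ with $b=1$ near $0$
and $b=0$ on $[1,+\infty{[}$.

\smallbreak
1. \textit{The accessibility of $g$ cannot be dropped from {\rm(A)}.}
On $\R$, let $f(t):=\sqrt{\max\{t,0\}}$. Let $g(t):=f(t)$ for $t\le0$ and
$g(t):=f(t)+1$ for $t>0$. Then $f$ is continuous, $f^r>-\infty$, $g$ is lsc, and
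$\del g=\del f$, the common value at $0$ being $[0,+\infty{[}$.

\smallbreak
2. \textit{In {\rm(A)}, ``countable'' cannot be replaced by ``null'', nor
``generic'' by ``almost every''.}
In the Euclidean plane, put $K:=\{x:\|x\|\in C\}$ and $h(x):=\sigma(\|x\|)$. The
function $h$ is Lipschitz, nonconstant, and locally constant outside $K$. Since
$K$ is compact and nowhere dense, for each $k\ge1$ there is a finite set
$P_k\subset\R^2\setminus K$, with no three points collinear, at Hausdorff distance
less than $4^{-k}$ from $K$. For $p\in P_k$, choose radii $r_p>0$ with sum at most
$4^{-k}$, so small that the corresponding closed discs are disjoint, miss $K$, and
no line meets three of them. We take the sets $P_k$ pairwise disjoint and define
\begin{equation}\label{spikes}
f(x):=-\sum_{k\ge1}2^{-k}\sum_{p\in P_k}b(\|x-p\|/r_p),\qquad g:=f+h.
\end{equation}
These functions are continuous, and $f=0$ on $K$. For $x\in K$, there are
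$p_k\in P_k$ with $\|p_k-x\|<4^{-k}$ and $f(p_k)\le-2^{-k}$. Using the steps
$t_k=3^{-k}$, we find $f^d(x;0)=g^d(x;0)=-\infty$. So both subdifferentials are
empty on $K$, and $\del g=\del f$ everywhere.

On any line, the $k$-th term of $f$ is smooth and has variation at most
$4\cdot2^{-k}$. Hence $f$ and $g$ are absolutely continuous on every line, and
every set $E_f(a,v)$ is null. By the Borel--Cantelli lemma, almost every line of
a given direction meets only finitely many discs. On such a line, $f$ is
$C^\infty$ and $E_f(a,v)$ is empty.

\smallbreak
3. \textit{The open set $\Omega$ cannot be replaced by an arbitrary convex domain.}
In $\ell_2$, let $Q:=\{x:\sum_{n\ge0}4^nx_n^2\le1\}$. This set is compact and
convex. The points where equality holds are extreme, and they are dense in $Q$:
truncate a given point and adjust one remote coordinate. Put
$K:=\{x\in Q:x_0\in C\}$, which is nowhere dense in $Q$, and $h(x):=\sigma(x_0)$.
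Choose pairwise disjoint finite sets $P_k\subset Q\setminus K$ of extreme points,
at Hausdorff distance less than $4^{-k}$ from $K$.

For each chosen point $p$, let $3\eta_p>0$ be its distance from the union of $K$
and the other chosen points. By compactness and extremality, there is
$r_p\in{]}0,\eta_p{[}$ such that the conditions $\|y-p\|\le r_p$ and
$y\pm w\in Q$ imply $\|w\|<\eta_p$. The ball $B(p,r_p)$ is at distance at least
$\eta_p$ from the other such balls. So no segment in $Q$ meets three of them, as
one sees by considering the middle one.

Define $f$ and $g$ by \eqref{spikes} on $Q$ and by $+\infty$ outside. They are lsc,
and continuous relative to $Q$. On each segment in $Q$, the function $f$ is
$C^\infty$ and $g$ is Lipschitz. As in Example 2, they have the same Hadamard and
the same Fr\'echet subdifferential at every point. Yet $g-f=h$ is not constant
on $Q$.

\end{document}
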